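# Optimal Global Rates for Conditional Quantile Functions and Their Derivatives in Additive, Interaction and Projection Pursuit Models

Claude

*Autonomous unpublished manuscript*

Suppose that the conditional $\alpha$th quantile of a real response given a $d$-dimensional regressor has the form $\theta(x)=\sum_{j=1}^M g_j(A_jx)$. Here $d$ and $M$ are fixed, the $A_j$ are unknown $s\times d$ matrices with orthonormal rows, and the $g_j$ are unknown members of a bounded Hölder class of order $p>0$. Assume that the design density, and the slope of the conditional distribution function near the quantile, are bounded away from $0$ and $\infty$. We show that on compact sets interior to the design region, every derivative of $\theta$ of order $m<p$ can be estimated at the rate $n^{-r}$ in $L_q$, $1\le q<\infty$, and at the rate $(n/\log n)^{-r}$ in $L_\infty$, where $r=(p-m)/(2p+s)$. These are the optimal rates for a single function of $s$ variables. No moments, no smoothness of the design or error density, and no separation or identifiability of the $A_j$ are needed. The $L_\infty$ conclusion fails at the boundary of a ball, where we find the exact rate for $\theta$, and it fails when an unknown link function is added.

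*Key words and phrases:* regression quantiles, dimensionality reduction, ridge functions, bin smoothers, optimal rates of convergence.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in R^d\times R$. Fix $0<\alpha<1$, and let $\theta(x)$ be the $\alpha$th quantile of $Y$ given $X=x$. Stone [22] found the optimal global rates for estimating an $m$th derivative of a conditional mean of smoothness $p$. The exponent is $(p-m)/(2p+d)$ in every $L_q$-norm, with $n/\log n$ replacing $n$ when $q=\infty$. Chaudhuri [3] attained these rates for $\theta$ by piecewise polynomial fits, with errors independent of $X$ and no moment conditions. He then asked whether an additive $\theta$ and its derivatives can be estimated at the rates belonging to $d=1$ [3, Section 4].

We answer this question for all of these norms and every $p>0$, in the much larger family

$$\theta(x)=g_1(A_1x)+\dots+g_M(A_Mx). \tag{1.1}$$

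If each $A_j$ selects one coordinate, (1.1) is the additive model. If each selects $s$ coordinates, it is an interaction model. Unknown row vectors give projection pursuit, and unknown matrices give sums of multiple index models. The number of terms may exceed $d$, and different indices may be arbitrarily close to one another.

Earlier work falls into three groups.

The first concerns $L_2$ loss, for which dimensionality reduction is well understood. See [8, 12, 23, 24] for additive and interaction models, [4] for projection pursuit, and [1, 11, 18, 20] for composite models. References [11, 18] include quantile regression. These results do not give optimal rates in the supremum norm, because interpolation from $L_2$ loses a power of $n$. For general composite functions a loss is in fact unavoidable [14].

The second group gives pointwise and uniform asymptotics for additive quantile models [5, 10, 15, 16] and for pairwise interactions in the mean [21]. In particular, Horowitz and Lee [10] obtained the univariate pointwise rate for additive quantiles with at least two derivatives. In this group the indices are known coordinates, and regularity of the design and error densities is assumed.

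The third group is closest to our result. Goldenshluger and Lepski [9] obtained adaptive supremum norm rates for additive multiple index models in Gaussian white noise. Their indices together form a nondegenerate basis of $R^d$, which excludes overlapping interactions and sums of more than $d$ ridge functions. Single index regression with a known design density is treated in [17].

To our knowledge, the optimal $L_q$ and $L_\infty$ rates for the general model (1.1) are new even for normal errors, where the conditional median is the conditional mean. We also obtain adaptation to unknown smoothness and index dimensions, and the optimal supremum norm rate for sparse interactions among very many regressors. Theorem 3.4 gives two limits of the principle.

The estimate is built from a finite sequence of bin smoothers on shrinking convex windows. Each window is a Minkowski sum of slabs, one for each term being refitted. The remaining terms are removed by averaging fits already obtained on larger windows. In every window, the number of parameters per observation is at most of the same order as for a single $s$-variate bin smoother, whatever the angles between the slabs.

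Several ingredients are borrowed. Annihilating a sum of ridge functions by a product of operators is classical [6]. Refitting one additive component after a pilot fit is the idea of [10]. Our rule for choosing the indices is of the type introduced in [9]. The recursion over windows and its analysis are the new parts.

## 2. Description of the Estimates

For a multi-index $u$, write $[u]=\sum u_i$, and let $D^u$ be the corresponding derivative. Write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. A convex body is a compact convex set with nonempty interior.

Fix $c>0$. For $p=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, let $\mathcal H(s,p)$ consist of the functions $g$ on $R^s$ such that

$$|D^ug|\le c\quad([u]\le k),\qquad |D^ug(y)-D^ug(y')|\le c|y-y'|^\gamma\quad([u]=k).$$

The model is assumed to hold on a set $V$, and $\|\cdot\|_q$ denotes the Lebesgue $L_q$-norm on a compact set $C\subset V$. We consider three settings.

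* **Setting I.** $V$ is bounded and open, and $C$ has nonempty interior. Every matrix with orthonormal rows is admissible.
* **Setting II.** $C=V=[0,1]^d$. The admissible matrices are those that select coordinates.
* **Setting III.** $C=V$ is the closed unit ball, $d\ge2$ and $q=\infty$. Every matrix with orthonormal rows is admissible.

We use a set $C^*\supset C$ and, for each $x\in C^*$, a convex body $Q_x$, chosen as follows.

* In Setting I, $Q_x=Q$ is a ball about $0$ of radius at most $1$ with $C+2Q\subset V$, and $C^*=C+Q$.
* In Setting II, $C^*=C$, and $Q_x$ is a cube of side $1/(2d)$ with a vertex at $0$, pointing in each coordinate from $x$ towards the center of $V$.
* In Setting III, $C^*=C$ and $Q_x=(V-x)/2$.

In all cases $Q_x$ contains $0$, lies in the unit ball, and satisfies $x+Q_x\subset V$. Write $\|\cdot\|_q^*$ for the $L_q$-norm on $C^*$.

Fix $M$ and $0<p_-\le p_+$, with $p_-\le1$. A *model* $\mathcal A$ is a list of $J\le2M$ pairs $(A_j,p_j)$, where $A_j$ is an admissible $s_j\times d$ matrix, $s_j\ge1$, and $p_-\le p_j\le p_+$. Put

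$$\Theta(\mathcal A)=\Big\{\sum_{j=1}^J g_j(A_j\,\cdot):g_j\in\mathcal H(s_j,p_j)\Big\}.$$

Let $\sigma_j=s_j$ in Settings I and II, and $\sigma_j=(d+s_j)/2$ in Setting III. Unless otherwise stated, let $\ell=1$ if $q<\infty$ and $\ell=\log n$ if $q=\infty$. Set

$$\kappa=\max_j\frac{\sigma_j}{p_j},\qquad \eta=\eta(\mathcal A)=(\ell/n)^{1/(2+\kappa)},\qquad \delta_j=\eta^{1/p_j}. \tag{2.1}$$

**Windows.** Let $\tau=n^{-1/p_-}$, and let $\Gamma$ be a maximal $\tau$-separated subset of $C^*$. Fix a model and a point $x\in\Gamma$. For $S\subset\{1,\dots,J\}$, define

$$Z_j=\{v\in Q_x/(2M):|A_jv|\le\delta_j\},\qquad B_S=\sum_{j\in S}Z_j,\qquad W_S=x+B_S,$$

with $B_\emptyset=\{0\}$. By convexity, $W_S\subset x+Q_x\subset V$.

Fact 5.2 below provides a function $k_j$ on $Z_j$ such that

$$|k_j|\le K_1/\operatorname{vol}(Z_j),\qquad \int_{Z_j}P(v)k_j(v)\,dv=P(0) \tag{2.2}$$

for every polynomial $P$ of degree less than $p_+$. The constant $K_1$ depends only on $d$ and $p_+$. Define commuting operators by

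$$L_jf(z)=\int_{Z_j}f(z+v)k_j(v)\,dv,\qquad L_T=\prod_{j\in T}L_j.$$

**Bin smoothers.** Partition $R^{s_j}$ into cubic bins of side $\delta_j$. Consider functions that are polynomials of degree less than $p_+$ on each bin. Require their coefficients, in powers of the displacement from the center of the bin, to be at most $2dc(1+K_1)^{2M}$ in absolute value. Let $\mathcal G_S$ consist of all sums $\sum_{j\in S}\phi_j(A_j\,\cdot)$ of such functions, restricted to $W_S$.

Divide the sample into $2M$ blocks of size $\lfloor n/(2M)\rfloor$. From each block retain an independent Poisson number of observations, with mean $n/(4M)$. If one of these numbers exceeds the block size, set the final estimate equal to $0$.

**The recursion.** Let $H_\alpha(t)=|t|+(2\alpha-1)t$. Go through the sets $S$ in decreasing order of size. On $W_S$, form the offset

$$o_S=\sum_{\emptyset\ne T\subset S^c}(-1)^{\#T+1}L_T\hat\theta_{S\cup T}. \tag{2.3}$$

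This is well defined because $W_S+B_T=W_{S\cup T}$, and it is zero when $S^c$ is empty. For $S\ne\emptyset$, let $\hat\phi_S$ be a measurably chosen minimizer over $\phi\in\mathcal G_S$ of

$$\sum_{i\text{ in block }\#S,\ X_i\in W_S}H_\alpha\big(Y_i-o_S(X_i)-\phi(X_i)\big), \tag{2.4}$$

and put $\hat\theta_S=o_S+\hat\phi_S$. Finally, set $\hat\theta_{\mathcal A}(x)=o_\emptyset(x)$. Extend $\hat\theta_{\mathcal A}$ from $\Gamma$ to $C^*$ by using a nearest point of $\Gamma$.

**Choice of model.** Let $\mathfrak L$ be a finite collection of models with at most $M$ terms. Write $\mathcal A+\mathcal A'$ for the concatenation of two models. Given $\Lambda\ge0$, choose $\hat{\mathcal A}\in\mathfrak L$ to minimize

$$\Phi(\mathcal A)=\eta(\mathcal A)+\max_{\mathcal A'\in\mathfrak L}\Big[\|\hat\theta_{\mathcal A}-\hat\theta_{\mathcal A+\mathcal A'}\|_q^*-\Lambda\eta(\mathcal A')\Big]_+, \tag{2.5}$$

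and put $\hat\theta_n=\hat\theta_{\hat{\mathcal A}}$.

The matrices in $\mathfrak L$ range over a maximal $\tau$-separated set of admissible matrices of each size, in operator norm. We use two versions.

* In the *version with given $(s,p)$*, there are $M$ terms, all with $s_j=s$ and $p_j=p$, and $\Lambda=0$.
* In the *adaptive version*, $s_j$ ranges over $1,\dots,d$, and $p_j$ ranges over the points $p_-+i/\log n$ of $[p_-,p_+]$. Here $\Lambda$ is a sufficiently large constant.

**Derivatives.** In Settings I and II, with $(s,p)$ given and $[u]=m<p$, let $\omega_x$ be the polynomial of degree less than $p$ satisfying $\int_{Q_x}P\omega_x=D^uP(0)$ for all polynomials $P$ of degree less than $p$. With $\delta=(\ell/n)^{1/(2p+s)}$, define

$$\hat T_n(x)=\delta^{-m}\int_{Q_x}\hat\theta_n(x+\delta v)\,\omega_x(v)\,dv,\qquad x\in C.$$

## 3. Main Results

Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. Fix positive constants $w_0,w_1,f_0,f_1,t_0$.

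*Condition 3.1.* On $V$, the distribution of $X$ has a density $w$ with $w_0\le w\le w_1$.

*Condition 3.2.* For almost every $x\in V$ and all $0<|t|\le t_0$,

$$f_0\le\frac{F(\theta(x)+t\mid x)-\alpha}{t}\le f_1.$$

The upper bounds below hold for $n\ge n_0$, uniformly over all distributions satisfying the stated assumptions. The constants $K$, $n_0$ and $\Lambda$ may depend on $d,M,c,p_-,p_+,q$, the sets $C,V$, and the constants in the two conditions. They do not depend on the matrices.

We call $b_n$ a *lower rate* if, for some $a>0$ and all large $n$, every estimate has error at least $ab_n$ with probability at least $a$ at some member of the class. All our lower bounds hold with standard normal errors independent of $X$, centered at their $\alpha$th quantile, and a uniform design.

**Theorem 3.1.** *Consider Setting I or II, and assume Conditions 3.1 and 3.2. Let $\theta$ have the form (1.1), with unknown admissible $s\times d$ matrices and $g_j\in\mathcal H(s,p)$. Let $[u]=m<p$ and*

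$$r=\frac{p-m}{2p+s},\qquad b_n=\begin{cases}n^{-r},&1\le q<\infty,\\ (n/\log n)^{-r},&q=\infty.\end{cases}$$

*(i) The version with given $(s,p)$ satisfies*

$$P\big(\|\hat T_n-D^u\theta\|_q>Kb_n\big)\le n^{-2}.$$

*In particular, $\|\hat T_n-D^u\theta\|_q=O(b_n)$ almost surely.*

*(ii) If $u$ has at most $s$ nonzero coordinates, then $b_n$ is a lower rate, even when $M=1$ and the matrix is known.*

**Theorem 3.2.** *Consider Setting I or II, assume Conditions 3.1 and 3.2, and fix $1\le q\le\infty$. For every model $\mathcal A$ with at most $M$ terms and every $\theta\in\Theta(\mathcal A)$, the adaptive version satisfies*

$$P\Big(\|\hat\theta_n-\theta\|_q>K\max_j(\ell/n)^{p_j/(2p_j+s_j)}\Big)\le n^{-2}.$$

For coordinate projections the number of regressors may also grow.

**Theorem 3.3.** *In Setting II, fix $M,s,p$, and let $d\ge2Ms$ and $\log d\le\sqrt n$. Let $X$ take values in $[0,1]^d$, and let $\theta$ be as in Theorem 3.1. Assume Condition 3.2, and assume Condition 3.1 only for the subvectors of $X$ with at most $2Ms$ coordinates. Then there is an estimate $\tilde\theta_n$ such that*

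$$P\Big(\|\tilde\theta_n-\theta\|_\infty>K\big(\log(nd)/n\big)^{p/(2p+s)}\Big)\le n^{-2},$$

*with $K$ and $n_0$ independent of $d$. This rate is also a lower rate.*

The last theorem shows that, in the supremum norm, one can neither drop the restriction to interior sets in Setting I nor add an unknown link.

**Theorem 3.4.** *(i) Consider Setting III, assume Conditions 3.1 and 3.2, and let $\theta$ have the form (1.1) with $g_j\in\mathcal H(s,p)$. The version with given $(s,p)$ satisfies*

$$P\Big(\|\hat\theta_n-\theta\|_\infty>K(\log n/n)^{p/(2p+(d+s)/2)}\Big)\le n^{-2},$$

*and this rate is also a lower rate.*

*(ii) Let $p>1$, let $X$ be uniform on $[-2,2]^2$, and let $C=[-1,1]^2$. Consider the functions $\theta(x)=G(g_1(x_1)+g_2(x_2))$ for which $G'\ge1/2$ and $G-\mathrm{id}$, $g_1-\mathrm{id}$ and $g_2$ belong to $\mathcal H(1,p)$. Then $n^{-p/(2p+1+1/p)}$ is a lower rate for estimating $\theta$ in $\|\cdot\|_\infty$.*

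## 4. Discussion

(1) The distributional conditions of [3] imply Conditions 3.1 and 3.2 once $V$ is shrunk to a suitable neighborhood of $C$. Thus Theorem 3.1 with $s=1$ answers the question raised there. Our conditions also allow the error distribution to vary discontinuously with $x$. In one respect our class is smaller: $\mathcal H(s,p)$ bounds the function and its lower derivatives, whereas [3] bounds only the Hölder constant of the highest derivatives.

(2) If the design density were known and the target were a mean, each $L_T\theta(x)$ would have an unbiased linear estimate. Here the estimating equations carry an unknown weight, roughly the design density times the conditional density at the quantile. This is an arbitrary function of all $d$ variables, bounded away from $0$ and $\infty$. The recursion never estimates it. Instead it controls an $L_2$-norm on each window, and such norms are insensitive to weights of this kind.

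(3) The loss enters only through Proposition 5.2. Its proof uses convexity, the Lipschitz property, and the quadratic bounds (A.1). The upper bounds therefore hold for any loss with these properties. An example is logistic regression with log odds of the form (1.1).

(4) The class in Theorem 3.4(ii) has the metric entropy of a univariate Hölder class, and additive models with an unknown link admit the univariate $L_2$ rate [11]. Hence Theorem 3.1 cannot follow from entropy alone.

(5) Each minimization (2.4) is a linear program, and for fixed $d$, $M$ and $p_-$ polynomially many are needed. The constants grow rapidly with $d$ and $M$, however, and the procedure is not proposed for routine computation. We do not know the best dependence on $M$, or whether the upper bound $f_1$ in Condition 3.2 can be removed.

## 5. Proofs of the Theorems in Section 3

Throughout, $K$ denotes a positive constant that may change from line to line. The probability that a Poisson count exceeds its block size is at most $Ke^{-n/K}$. We may therefore treat the blocks as independent Poisson processes.

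For a convex body $W$, put $\|f\|_W^2=\operatorname{vol}(W)^{-1}\int_Wf^2$. Also put $\|f\|_{\{x\}}=|f(x)|$. The first fact is an inequality of Rogers–Shephard type [19].

**Fact 5.1.** *Let $U$ and $U'$ be independent and uniform on convex bodies $B$ and $Z$. The density of $U+U'$ is at most $4^d/\operatorname{vol}(B+Z)$. Moreover, $\operatorname{vol}(B-B)\le4^d\operatorname{vol}(B)$.*

*Proof.* Let $I(z)=B\cap(z-Z)$. The density at $z$ is $\operatorname{vol}I(z)/(\operatorname{vol}B\,\operatorname{vol}Z)$. If $z'=b+v$ with $b\in B$ and $v\in Z$, convexity gives

$$I\big((z+z')/2\big)\supset(I(z)+b)/2.$$

Thus the density is at least $2^{-d}$ times its value at $z$ throughout $(z+B+Z)/2$, a set of volume $2^{-d}\operatorname{vol}(B+Z)$. This proves the first assertion. For the second, take $Z=-B$ and $z=0$. ∎

**Fact 5.2.** *Functions $k_j$ satisfying (2.2) exist. For disjoint $S$ and $T$,*

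$$\|L_Tf\|_{W_S}\le K\|f\|_{W_{S\cup T}}. \tag{5.1}$$

*Proof.* By John's theorem, an affine image of $Z_j$ lies between concentric balls of radii $1$ and $d$. Equivalence of norms on polynomials of degree less than $p_+$ then gives $\sup_{Z_j}|P|\le K'\|P\|_{Z_j}$, where $K'$ depends only on $d$ and $p_+$.

Evaluation at $0\in Z_j$ is therefore represented, in the inner product of $\|\cdot\|_{Z_j}$, by a polynomial with norm at most $K'$ and supremum at most $K'^2$. Dividing this polynomial by $\operatorname{vol}(Z_j)$ gives $k_j$.

Jensen's inequality and Fact 5.1 now yield

$$\|L_jf\|_{x+B}\le2^dK_1\|f\|_{x+B+Z_j}$$

for every convex body $B$. The same bound is immediate for $B=\{0\}$. Apply it once for each $j\in T$. ∎

**Fact 5.3.** *If $S\ne\emptyset$, then $\operatorname{vol}(B_S)\ge\eta^\kappa/K$, and $\mathcal G_S$ lies in a linear space of dimension at most $K\eta^{-\kappa}\operatorname{vol}(B_S)$.*

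*Proof.* We first show that

$$\operatorname{vol}(Z_j)\ge\delta_j^{\sigma_j}/K\ge\eta^\kappa/K. \tag{5.2}$$

In Settings I and II, $Z_j$ contains a box with $s_j$ sides of length $\delta_j/K$ and the remaining sides of length $1/K$.

In Setting III, consider the points $y\in R^{s_j}$ within $\delta_j/4$ of $(1-\delta_j/2)A_jx$. They satisfy $|y-A_jx|\le\delta_j$ and $|y|\le1-\delta_j/4$. For each of them, $\{z\in V:A_jz=y\}$ is a $(d-s_j)$-dimensional ball of radius at least $\sqrt{\delta_j}/2$. The map $z\mapsto(z-x)/(4M)$ sends all these balls into $Z_j$. This proves (5.2). The first assertion follows because $Z_j\subset B_S$ for $j\in S$.

Suppose that $A_jW_S$ meets $N$ bins, where $j\in S$. Group the bins by their integer indices modulo $4$. This gives at least $4^{-d}N$ points $b_i\in B_S$ whose images under $A_j$ are at mutual distance at least $3\delta_j$. The sets $(b_i+Z_j)/2$ are disjoint and lie in $B_S$. Hence

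$$N\le8^d\operatorname{vol}(B_S)/\operatorname{vol}(Z_j).$$

Each bin contributes a bounded number of coefficients, so (5.2) completes the proof. ∎

Let $\Theta^*(\mathcal A)$ be defined like $\Theta(\mathcal A)$, with $2dc$ in place of $c$. Call $\mathcal A$ *adequate* if $\sup_V|\theta-\theta^\circ|\le\eta(\mathcal A)$ for some $\theta^\circ\in\Theta^*(\mathcal A)$.

**Proposition 5.1.** *Let $\mathcal A$ be adequate. For every $x\in\Gamma$ and every $S$ there is $\phi_S\in\mathcal G_S$, with $\phi_\emptyset=0$, such that*

$$\sup_{W_S}\Big|\theta-\sum_{\emptyset\ne T\subset S^c}(-1)^{\#T+1}L_T\theta-\phi_S\Big|\le K\eta.$$

*Proof.* The expression uses only values of $\theta$ on $V$, and each $L_j$ has norm at most $K_1$ on bounded functions. We may therefore replace $\theta$ by $\theta^\circ=\sum_j\theta_j$, where $\theta_j=g_j(A_j\,\cdot)$. The first two terms of the expression then equal $\Pi\theta^\circ$, where

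$$\Pi=\prod_{i\notin S}(I-L_i).$$

Let $j\notin S$. Expand $g_j(A_jz+A_jv)$ about $A_jz$. The Taylor polynomial is a polynomial in $v$ of degree less than $p_+$, and for $v\in Z_j$ the remainder is at most $K\delta_j^{p_j}=K\eta$. By (2.2), $|(I-L_j)\theta_j|\le K\eta$ everywhere. Since the operators commute, $|\Pi\theta_j|\le K\eta$.

Let $j\in S$. The operator $L_i$ sends $g(A_j\,\cdot)$ to $\tilde g(A_j\,\cdot)$, where

$$\tilde g(y)=\int_{Z_i} g(y+A_jv)k_i(v)\,dv.$$

Thus $\Pi\theta_j$ is a function of $A_jz$ that satisfies the bounds defining $\mathcal H(s_j,p_j)$, with constant $2dc(1+K_1)^{2M}$. Its Taylor polynomials at the centers of the bins approximate it to within $K\eta$. Summing these approximations over $j\in S$ gives $\phi_S$. ∎

The next proposition is a standard type of bound for a single fit. It is proved in the Appendix.

**Proposition 5.2.** *Let $W\subset V$ be a convex body. Let $\mathcal G$ be a compact convex subset of a space of functions on $W$ of dimension at most $D$, where $D\ge1$, and let $o$ be a fixed function. Suppose that $\theta$, $o$ and the members of $\mathcal G$ are bounded by a fixed constant. Let $\hat\phi$ minimize the loss (2.4), with offset $o$, over $\mathcal G$, using the observations of one Poisson block that fall in $W$. Under Conditions 3.1 and 3.2, for every $z\ge0$, with probability at least $1-2e^{-z}$,*

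$$\|o+\hat\phi-\theta\|_W\le K\left[\inf_{\phi\in\mathcal G}\|o+\phi-\theta\|_W+\sqrt{\frac{D+z}{n\operatorname{vol}(W)}}\right].$$

**Proposition 5.3.** *Assume Conditions 3.1 and 3.2, and let $a>0$. There is a constant $K$, depending also on $a$, such that for large $n$ the following hold for every adequate model.*

*(i) If $\log n\le\ell\le n$, then $P(\|\hat\theta_{\mathcal A}-\theta\|_\infty^*>K\eta)\le e^{-a\ell}$.*

*(ii) In Settings I and II, if $\ell=1$ and $1\le q<\infty$, then $P(\|\hat\theta_{\mathcal A}-\theta\|_q^*>K\eta)\le n^{-a}$.*

*Proof.* By downward induction on $\#S$, all offsets are bounded by a constant. For $S\ne\emptyset$ put

$$R_S(x)=\|\hat\theta_S-\theta\|_{W_S}.$$

Proposition 5.1, (2.3) and (5.1) give, for every $S$ including $S=\emptyset$,

$$\|o_S+\phi_S-\theta\|_{W_S}\le K\Big(\eta+\sum_{S'\supsetneq S}R_{S'}(x)\Big). \tag{5.3}$$

Fix $S\ne\emptyset$, and let $P_S$ denote probability conditional on the blocks numbered above $\#S$. Under $P_S$, the offset $o_S$ and the right side of (5.3) are fixed. Recall that $n\eta^{2+\kappa}=\ell$. By Fact 5.3, the dimension $D$ attached to $\mathcal G_S$ satisfies

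$$\frac{D}{n\operatorname{vol}(B_S)}\le K\eta^2,\qquad\text{and}\qquad v_S:=n\eta^2\operatorname{vol}(B_S)\ge\ell/K.$$

For a sufficiently large constant $K_2$, define

$$\zeta_S(x)=\eta^{-1}\Big[R_S(x)-K_2\Big(\eta+\sum_{S'\supsetneq S}R_{S'}(x)\Big)\Big]_+.$$

Proposition 5.2 shows that

$$P_S\big(\zeta_S(x)>K\sqrt{z/v_S}\big)\le2e^{-z},\qquad z\ge0. \tag{5.4}$$

Downward induction on $\#S$, followed by (5.3) with $S=\emptyset$, gives

$$|\hat\theta_{\mathcal A}(x)-\theta(x)|\le K\eta\Big(1+\sum_{S\ne\emptyset}\zeta_S(x)\Big),\qquad x\in\Gamma. \tag{5.5}$$

Passing from $\Gamma$ to $C^*$ adds at most $K(\tau^{p_-}+\eta)\le K\eta$ to the error. Also, $\#\Gamma\le K\tau^{-d}$, and the set of points assigned to any one member of $\Gamma$ has volume at most $K\tau^d$.

For (i), take $z=a\ell+\log(2\cdot4^M\#\Gamma)\le K\ell$ in (5.4). A union bound shows that, with probability at least $1-e^{-a\ell}$, all the $\zeta_S(x)$ are at most $K$. Now apply (5.5).

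For (ii), it suffices to show that for each $S$,

$$\tau^d\sum_{x\in\Gamma}\zeta_S(x)^q\le K \tag{5.6}$$

with probability at least $1-Kn^{-a-1}$. The body $Q_x$ takes at most $2^d$ values. We treat the corresponding parts of $\Gamma$ separately, so that $B=B_S$ and $v_S$ do not depend on $x$.

By (5.4), except with conditional probability $n^{-a-1}$, all the $\zeta_S(x)$ are at most

$$b=K\sqrt{(\log n)/v_S}.$$

Put $U_x=\min(\zeta_S(x),b)^q$. Since $v_S\ge1/K$, (5.4) also gives $E_SU_x\le K$.

Under $P_S$, the variable $U_x$ depends only on the observations of block $\#S$ that fall in $x+B$. Variables attached to pairwise disjoint windows are therefore independent. Two windows can meet only if $x'-x\in B-B$.

For $j\in S$, the body $B$ contains $\delta_jQ_x/(2M)$, and $\delta_j\ge\tau$. Hence $B-B$ contains a ball about $0$ of radius $\tau/K$. Place disjoint balls of radius $\tau/K$ about the points of $\Gamma\cap(x+B-B)$. They lie in $x+2(B-B)$. By Fact 5.1, there are at most $K\operatorname{vol}(B)\tau^{-d}$ such points. Greedy coloring thus splits the points into

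$$\Delta\le K\operatorname{vol}(B)\tau^{-d}$$

classes, within each of which the $U_x$ are independent.

As in [13], apply Hölder's inequality across classes and Hoeffding's lemma within them. This gives

$$E_S\exp\Big\{\lambda\sum_x(U_x-E_SU_x)\Big\}\le\exp\big\{\lambda^2\Delta(\#\Gamma)b^{2q}/8\big\}.$$

It follows that

$$P_S\Big(\tau^d\sum_x(U_x-E_SU_x)>1\Big)\le\exp\Big\{-\frac1{K\operatorname{vol}(B)b^{2q}}\Big\}.$$

Finally, since $q\ge1$ and $v_S\ge1/K$,

$$\operatorname{vol}(B)b^{2q}\le K(\log n)^q\frac{\operatorname{vol}(B)}{v_S}=K(\log n)^q\eta^\kappa\le K(\log n)^qn^{-1/(2p_++1)}.$$

The last probability is therefore smaller than any power of $n^{-1}$. This proves (5.6). ∎

*Proof of Theorem 3.2 and of the upper bounds in Theorems 3.1 and 3.4(i).* Let $\theta\in\Theta(\mathcal A)$. Form $\mathcal A^\circ\in\mathfrak L$ by replacing each matrix with a nearest one from the net. In the adaptive version, also round each $p_j$ down to the grid.

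Changing the matrices alters the function by at most $K\tau^{p_-}=K/n$ on $V$. Lowering $p_j$ preserves the Hölder bounds, with $2dc$ in place of $c$. It changes $\kappa$ by at most $K/\log n$. Consequently, for large $n$, the model $\mathcal A^\circ$ is adequate and

$$\eta^\circ:=\eta(\mathcal A^\circ)\le K\eta(\mathcal A).$$

For every $\mathcal A'\in\mathfrak L$, the models $\mathcal A^\circ+\mathcal A'$ and $\mathcal A'+\mathcal A^\circ$ are adequate too, since the additional terms may be taken to be zero. Their value of $\eta$ is $\max(\eta^\circ,\eta(\mathcal A'))$.

The size of $\mathfrak L$ is bounded by a fixed power of $n$. By Proposition 5.3, there is a constant $K_3$ such that, with probability at least $1-n^{-3}$,

$$\|\hat\theta_{\mathcal B}-\theta\|_q^*\le K_3\eta(\mathcal B)$$

simultaneously for $\mathcal B=\mathcal A^\circ$ and all these concatenations. We work on this event.

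In the adaptive version take $\Lambda\ge K_3$. In the other version, all the values of $\eta$ coincide. In either case, (2.5) gives

$$\Phi(\hat{\mathcal A})\le\Phi(\mathcal A^\circ)\le(1+2K_3)\eta^\circ.$$

In particular, $\eta(\hat{\mathcal A})\le(1+2K_3)\eta^\circ$. Therefore

$$\begin{aligned}
\|\hat\theta_n-\theta\|_q^*
&\le\|\hat\theta_{\hat{\mathcal A}}-\hat\theta_{\hat{\mathcal A}+\mathcal A^\circ}\|_q^*+\|\hat\theta_{\hat{\mathcal A}+\mathcal A^\circ}-\theta\|_q^*\\
&\le\Phi(\hat{\mathcal A})+\Lambda\eta^\circ+K_3(1+2K_3)\eta^\circ\le K\eta(\mathcal A).
\end{aligned} \tag{5.7}$$

By (2.1), this proves Theorem 3.2 and the upper bound in Theorem 3.4(i).

In Theorem 3.1 we have $\eta(\mathcal A)=\delta^p$. The function (1.1) has smoothness $p$ on $R^d$, with a bounded Hölder constant. Also, $x+\delta Q_x\subset C^*$ for $x\in C$, and there are only finitely many pairs $(Q_x,\omega_x)$. Taylor's theorem, Minkowski's inequality and (5.7) give

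$$\|\hat T_n-D^u\theta\|_q\le K\delta^{-m}\big(\|\hat\theta_n-\theta\|_q^*+\delta^p\big)\le K\delta^{p-m}=Kb_n.$$

The almost sure statement follows from the Borel–Cantelli lemma. ∎

*Proof of Theorem 3.1(ii).* Stone [22] proved that $b_n$ is a lower rate for an $m$th derivative of a regression function of $s$ variables with smoothness $p$, with normal errors, a uniform design, and the $L_q$-norm on a cube. The functions used there are sums of small disjoint bumps, which can be taken in $\mathcal H(s,p)$.

Choose $s$ coordinates containing the support of $u$, and let $\theta$ depend only on them. Let $X$ be uniform on a cube containing $V$. The other coordinates of $X$ then provide only independent randomization. Restrict any estimate to a cube inside $C$, and average it over those other coordinates. By Jensen's inequality, this produces an estimate in Stone's problem whose error is at most a constant multiple of the original error. ∎

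For the next two lower bounds we use the following consequence of [25, Theorem 2.5]. Suppose that $\theta_0,\dots,\theta_N$ are at mutual distance at least $2b$. Suppose also that each of their sample distributions has Kullback–Leibler divergence at most $(\log N)/10$ from that of $\theta_0$. Then, for large $N$, every estimate has error at least $b$ with probability at least $1/2$ at some $\theta_i$. With standard normal errors, the divergence is $\frac n2E(\theta_i-\theta_0)^2(X)$.

Let $\psi$ denote a smooth function supported in the unit ball of the relevant dimension, with $0\le\psi\le1$ and $\psi(0)=1$.

*Proof of Theorem 3.3.* Use the version with given $(s,p)$, with $\ell=\log(nd)$. Compute each $\hat\theta_{\mathcal B}$ using only the coordinates that occur in $\mathcal B$. There are at most $2Ms$ of them.

Suppose that $\mathcal B$ contains the true model. Then $\theta$ is a function of these coordinates. The conditional distribution function given these coordinates is an average of functions $F(\cdot\mid x)$ sharing the same value of $\theta(x)$, so it satisfies Condition 3.2. Proposition 5.3(i) therefore applies with constants independent of $d$. Since $\#\mathfrak L\le d^{Ms}$, we may take $a=Ms+4$ and repeat the argument leading to (5.7).

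For the lower bound, put $\delta=(\log(nd)/n)^{1/(2p+s)}$, and form $\lfloor d/s\rfloor$ disjoint groups of $s$ coordinates. For each group, with projection $A$, take at least $\delta^{-s}/K$ disjointly supported functions

$$a\delta^p\psi\big((Ax-y)/\delta\big),\qquad y\in[0,1]^s.$$

Together with $\theta_0=0$, all these functions are at mutual supremum distance at least $a\delta^p$. The logarithm of their number is at least $\log(nd)/K$, because $\log d\le\sqrt n$. Each divergence is at most

$$Ka^2n\delta^{2p+s}=Ka^2\log(nd).$$

For small $a$, the functions belong to the class and the stated criterion applies. ∎

*Proof of the lower bounds in Theorem 3.4.* For (i), put $\delta=(\log n/n)^{1/(2p+(d+s)/2)}$. Choose $N\ge\delta^{-(d-1)/2}/K$ unit vectors $e_i$ for which the caps

$$\{x\in V:\langle e_i,x\rangle\ge1-\delta\}$$

are disjoint. Let $A_i$ be admissible with first row $e_i$, and let $e=(1,0,\dots,0)\in R^s$. Put $\theta_0=0$ and

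$$\theta_i(x)=a\delta^p\psi\big((A_ix-e)/\delta\big).$$

Within $V$, the function $\theta_i$ is supported in the $i$th cap, and $\theta_i(e_i)=a\delta^p$. On its support, the component of $x$ in the kernel of $A_i$ has norm at most $\sqrt{2\delta}$. The support thus has volume at most $K\delta^{(d+s)/2}$, and the divergence is at most $Ka^2\log n$. The criterion applies for small $a$.

For (ii), put $\delta=n^{-1/(2p+1+1/p)}$. For a small constant $0<a\le1$, define

$$G(y)=y+a\delta^p\psi(y/\delta),\qquad g_2(y)=\delta\psi(ay/\delta^{1/p}).$$

For small $a$ and large $n$, we have $G'\ge1/2$, and both $G-\mathrm{id}$ and $g_2$ belong to $\mathcal H(1,p)$.

The same holds for $G^{-1}-\mathrm{id}$. Indeed, $G(y)=\delta G_0(y/\delta)$, where $G_0=\mathrm{id}+a\delta^{p-1}\psi$. By the inverse function rule, $G_0^{-1}-\mathrm{id}$ and each of its derivatives of fixed order are $O(a\delta^{p-1})$. Hence the $i$th derivative of $G^{-1}-\mathrm{id}$ is $O(a\delta^{p-i})$, which gives the required Hölder bounds.

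The class therefore contains both

$$\theta_0(x)=x_1+g_2(x_2)\qquad\text{and}\qquad\theta_1(x)=G\big(G^{-1}(x_1)+g_2(x_2)\big).$$

Writing $y=G^{-1}(x_1)$, we have

$$\theta_1(x)-\theta_0(x)=a\delta^p\Big[\psi\Big(\frac{y+g_2(x_2)}\delta\Big)-\psi\Big(\frac y\delta\Big)\Big].$$

This difference is at most $a\delta^p$ in absolute value, with equality at $x=(G(0),0)$. It vanishes unless $|x_1|\le2\delta$ and $|x_2|\le\delta^{1/p}/a$. The divergence between the two sample distributions is thus at most

$$an\delta^{2p+1+1/p}/4\le1/4.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Every estimate therefore has error at least $a\delta^p/2$ with probability at least $1/4$ under one of them. ∎

## Appendix

We prove Proposition 5.2 in three steps.

*Step 1.* Differences of $H_\alpha$ are integrable without any moment assumption, and

$$E\big[H_\alpha(Y-\theta(x)-t)-H_\alpha(Y-\theta(x))\mid X=x\big]=2\int_0^t\{F(\theta(x)+y\mid x)-\alpha\}\,dy.$$

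Condition 3.2 controls the integrand for $|y|\le t_0$. Beyond that range it is monotone and bounded. For $t$ in any fixed bounded interval, it follows that

$$t^2/K\le E\big[H_\alpha(Y-\theta(x)-t)-H_\alpha(Y-\theta(x))\mid X=x\big]\le Kt^2. \tag{A.1}$$

*Step 2.* Condition on the number $N\ge1$ of observations in $W$. They are then independent, with the distribution $P$ of $(X,Y)$ given $X\in W$. Let $P_N$ be their empirical distribution. By Condition 3.1, the norm $\|\cdot\|$ of $L_2(P)$ is equivalent to $\|\cdot\|_W$ on functions of $x$, with constants depending only on $w_1/w_0$.

Choose $\phi^*\in\mathcal G$ to minimize $\|o+\phi-\theta\|$, and call the minimum $\rho$. Put

$$h_\phi(x,y)=H_\alpha(y-o(x)-\phi(x))-H_\alpha(y-o(x)-\phi^*(x)),$$

so that $|h_\phi|\le2|\phi-\phi^*|$. For $t>0$, let

$$\Xi_t=\sup\big\{|(P_N-P)h_\phi|:\phi\in\mathcal G,\ \|\phi-\phi^*\|\le t\big\}.$$

Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality [2, Chapter 11] give

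$$E\Xi_t\le8E\sup_{\|\phi-\phi^*\|\le t}\Big|\frac1N\sum_i\xi_i(\phi-\phi^*)(X_i)\Big|\le8t\sqrt{D/N}.$$

The last step expands $\phi-\phi^*$ in an $L_2(P)$-orthonormal basis and applies the Cauchy–Schwarz inequality. No conditioning assumption on the original basis is involved.

Talagrand's inequality [2, Chapter 12] states the following. For a separable class of functions bounded by $b$, with variances at most $v^2$, such a supremum exceeds a universal multiple of its mean plus $v\sqrt{z/N}+bz/N$ with probability at most $e^{-z}$. Here $v\le2t$ and $b\le K$. Thus, with probability at least $1-e^{-z}$,

$$\Xi_t\le K\Big(t\sqrt{(D+z)/N}+z/N\Big). \tag{A.2}$$

Suppose that $\|\hat\phi-\phi^*\|>t$. By convexity, there is a point $\phi$ on the segment from $\phi^*$ to $\hat\phi$ with $\|\phi-\phi^*\|=t$ and $P_Nh_\phi\le0$. By (A.1),

$$t^2/K-K\rho^2\le Ph_\phi\le\Xi_t.$$

This contradicts (A.2) when $t$ is a sufficiently large multiple of $\rho+\sqrt{(D+z)/N}$. Hence, with conditional probability at least $1-e^{-z}$,

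$$\|o+\hat\phi-\theta\|\le K\Big(\rho+\sqrt{(D+z)/N}\Big). \tag{A.3}$$

*Step 3.* The count $N$ is Poisson with mean $\mu\ge w_0n\operatorname{vol}(W)/(4M)$, and $P(N<\mu/2)\le e^{-\mu/8}$. If $z\le\mu/8$, this bound and (A.3) prove the proposition. If $z>\mu/8$, its conclusion holds surely for large $K$, because all the functions involved are bounded. ∎
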